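# The Size of Tight Formulations for Lot Sizing with a Fill Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gade and Küçükyavuz gave a compact tight formulation for uncapacitated lot sizing with a ready-rate constraint, and a mixed integer model (LS-SL-II) for a fill-rate constraint. We study the size of tight formulations for LS-SL-II, that is, linear programs whose constraints do not depend on the costs and which give the optimal value for all nonnegative costs. Consider $n$ periods, positive integer demands with total $D$, and a fixed fill rate $\gamma\in(0,1)$ with $(1-\gamma)D$ an integer. For every $\varepsilon>0$ there is a $\delta>0$ such that, for large $n$ and $n\le D\le 2^{n^\delta}$, some demands require $(n^2D)^{1-\varepsilon}$ inequalities. The bound is unconditional. We give a formulation of size $\mathcal O(nD\min\{D,n^2\})$, so the exponent of $D$ is exactly one. If each period's demand must be wholly on time or wholly late, size $\mathcal O(n^2D)$ suffices and both exponents are optimal. For $n^2\le D\le 2^{n^\delta}$, a lower bound of $D^{1-\varepsilon}$ holds even when all fixed costs are zero.

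**Keywords:** Lot sizing, fill rate, extended formulation, extension complexity, lower bounds

## 1. Introduction

A service contract may limit either the number of periods with a shortage (Type-I service, or ready rate) or the quantity delivered late (Type-II service, or fill rate). Gade and Küçükyavuz [10] brought both measures into deterministic lot sizing. For Type-I service with at most $\kappa$ backlog periods, they record the remaining allowance in the nodes of a shortest path network and obtain a tight formulation of size $\mathcal O(n^2\kappa)$. For Type-II service they give a mixed integer model, LS-SL-II, and a facility location reformulation whose initial gaps are below one percent in their experiments. They also observe that optimal Type-II plans need not consist of regeneration intervals, and they give no tight formulation for this case.

In this paper we ask how far their Type-I result extends to Type-II service. With integer demands of total $D$, one can record the quantity delivered late in the nodes of a network. The resulting formulation has size linear in $D$. We prove that no linear formulation, however it is constructed, does essentially better: at any fixed rational fill rate in $(0,1)$, size $n^{\mathcal O(1)}D^{1-\varepsilon}$ is impossible in the worst case.

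Fixed costs are not needed for this conclusion. LS-SL-II contains a constraint, introduced in [10], that forbids stock and backlog in the same period. Without this constraint and without fixed costs, the model is a linear program of size $\mathcal O(n^2)$. We show that the constraint alone makes the problem NP-hard and forces almost linear growth in $D$.

### 1.1. Related Literature

Eppen and Martin [7] turn shortest path algorithms for lot sizing into extended formulations, and our upper bound follows their method. Gruson, Cordeau and Jans [12] compare several deterministic service measures. Retel Helmrich et al. [15] prove NP-hardness under a different horizon-wide constraint, an emission cap with its own coefficients. Dey and Shah [6] bound the size of branch-and-bound trees for lot sizing from below. We know of no earlier lower bound on formulations for LS-SL-II.

Yannakakis [17] relates the size of formulations to coverings of slack matrices, and Fiorini et al. [9] derive exponential bounds from this relation. The results closest to ours concern knapsack and subset sum polytopes. Pokutta and Van Vyve [14] prove a bound of $2^{\Omega(\sqrt n)}$; see also Avis and Tiwary [2]. The independent set polytopes of Göös, Jain and Watson [11] give $2^{\Omega(n/\log n)}$ through the usual encoding. That encoding has total weight $D=2^{\Theta(n)}$, so the bound is only $D^{\Omega(1/\log\log D)}$. Lifting theorems such as [13] lose a constant factor in the exponent, whereas we need the exact exponent.

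To make one equation enforce many equalities, we use Behrend's convexity idea [5]. Abboud et al. [1] use it for the same purpose in their conditional running time bound for subset sum.

### 1.2. Outline

Section 2 states the model, and Section 2.1 gives an algorithm and a tight formulation. Sections 3.1 and 3.2 develop a counting argument and an encoding. We use them in Section 3.3 to prove the main lower bound, and in Section 3.4 to treat zero fixed costs. Section 4 describes the gap that remains.

## 2. Type-II Service Levels

Let $[i,j]=\{i,\dots,j\}$, let $\alpha^+=\max\{\alpha,0\}$, and let $\mathbf 1[\cdot]$ denote an indicator. Throughout, the demands $d_1,\dots,d_n$ are positive integers with sum $D$, and the allowance $B=(1-\gamma)D$ is an integer.

Let $z_{pt}$ be the fraction of the demand of period $t$ that is produced in period $p$. Production, stock and backlog are denoted by $y,s,r$, and their setup variables by $x,w,u$. All costs are nonnegative. The model LS-SL-II of [10] is to minimize

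$$\sum_{t=1}^n (f_tx_t+a_tw_t+c_ty_t+h_ts_t) \tag{1}$$

subject to the following constraints, where $t\in[1,n]$ in (2)–(4) and (6):

$$\sum_p z_{pt}=1,\qquad z\ge 0, \tag{2}$$

$$y_t=\sum_j d_jz_{tj},\qquad s_t=\sum_{p\le t<j}d_jz_{pj},\qquad r_t=\sum_{j\le t<p}d_jz_{pj}, \tag{3}$$

$$y_t\le Dx_t,\quad s_t\le Dw_t,\quad r_t\le Du_t,\quad x_t,w_t,u_t\in\{0,1\}, \tag{4}$$

$$\sum_j q_j\le B,\qquad\text{where } q_j:=\sum_{p>j}d_jz_{pj}, \tag{5}$$

$$w_t+u_t\le 1. \tag{6}$$

A unit supplied to $t$ from $p$ costs $c_p+h_p+\dots+h_{t-1}$ if $p\le t$, and $c_p$ if $p>t$. The *unsplit variant* also requires $q_t\in\{0,d_t\}$ for all $t$.

A *formulation* is a polyhedron together with an affine map to the variables in (1). It may depend in any way on $n$, $d$ and $\gamma$, but not on the costs. Its *size* is its number of inequalities; variables and equations are not counted. It is *tight* if minimizing (1) over it gives the optimal value for all nonnegative costs. It is *tight for $a=0$*, or *tight for $f=a=0$*, if this holds for all nonnegative costs of that form.

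**Example 1.** Let $d=(2,1,2,1)$, $c=(14,6,14,5)$ and $f=a=h=0$. For $B=2,3,4$, the optimal values without (6) are $33,32,31$. With (6) they are $35,34,31$, which is not convex in $B$. Period 1 can be supplied from period 4 only if period 3 receives nothing from stock. Section 3.4 builds on this all-or-nothing choice.

### 2.1. Solution Algorithm

A *schedule* specifies for each period $t$ an on-time source $o_t\in[1,t]\cup\{\emptyset\}$, a late source $\ell_t\in[t+1,n]\cup\{\emptyset\}$, and an integer $q_t\in[0,d_t]$. We require $q_t=d_t$ if $o_t=\emptyset$, and $q_t=0$ if $\ell_t=\emptyset$. We also require $\sum_tq_t\le B$ and, for $t<n$,

$$o_{t+1}\le t\ \Rightarrow\ (o_t,\ell_t)=(o_{t+1},\emptyset),\qquad\text{and}\qquad \ell_t\in\{\emptyset,o_{t+1},\ell_{t+1}\}. \tag{7}$$

Inequalities involving $\emptyset$ are read as false. The schedule supplies $d_t-q_t$ units of period $t$ from $o_t$ and $q_t$ units from $\ell_t$. Its setups are $x_t=\mathbf 1[o_t=t]$, $w_{t-1}=\mathbf 1[o_t<t]$, $w_n=0$ and $u_t=\mathbf 1[\ell_t\ne\emptyset]$.

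**Proposition 1.** *Every schedule is feasible, and some schedule is optimal. The same holds for the unsplit variant and schedules with $q_t\in\{0,d_t\}$.*

*Proof.* By (7), $o_t=p$ implies $o_p=\dots=o_t=p$. Likewise, $\ell_t=p$ implies $\ell_t=\dots=\ell_{p-1}=p$ and $o_p=p$. Hence all necessary setups are made. The implication in (7) gives (6).

Now take an optimal solution. Period $t$ can be supplied on time only from periods $p\le t$ with $x_p=1$ and $w=1$ on $[p,t-1]$. It can be supplied late only from periods $p>t$ with $x_p=1$ and $u=1$ on $[t,p-1]$. Let $o_t$ and $\ell_t$ be the cheapest sources of the two kinds, or $\emptyset$ if there is none. Break ties by smallest index.

If $o_{t+1}\le t$, then $w_t=1$, so $u_t=0$ and $\ell_t=\emptyset$. The on-time sources of $t$ are then those of $t+1$ other than $t+1$ itself, in the same order of cost. Thus $o_t=o_{t+1}$. If $\ell_t=t+1$, then $x_{t+1}=1$ and $w_t=0$, so $o_{t+1}=t+1$. If $\ell_t>t+1$, the late sources of $t+1$ are those of $t$ other than $t+1$, so $\ell_{t+1}=\ell_t$. This proves (7).

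Moving all demand to these sources, with $q$ unchanged, does not increase the cost, and the setups of the schedule are among the original ones. This settles the unsplit variant. In the general case, reoptimize $q$ with the sources and setups fixed. The feasible region is an integer box intersected with $\sum_tq_t\le B$, so an integer optimum exists. □

**Theorem 2.** *LS-SL-II has a tight formulation of size $\mathcal O(nD\min\{D,n^2\})$, and its unsplit variant has one of size $\mathcal O(n^2D)$. The problems can be solved with the same numbers of arithmetic operations.*

*Proof.* Create nodes $(t,\pi,b)$ for $t\in[0,n]$, $\pi\in[1,n]\cup\{\emptyset\}$ and $b\in[0,B]$. The source is $(0,\emptyset,0)$ and the sinks are the nodes $(n,\emptyset,b)$. A choice $(o,\ell,q)$ for period $t$ is a *move* from $(t-1,\pi,b)$ to $(t,\pi',b+q)$, where

- $\pi=o$ if $o<t$, and $\pi\in\{\emptyset,o,\ell\}$ otherwise;
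- $\pi'=\ell$ if $\ell\ne\emptyset$, and $\pi'\in\{\emptyset,o\}$ otherwise.

Choices in consecutive periods admit a common label exactly when (7) holds. Thus sequences of moves from the source to a sink describe precisely the schedules. For fixed $(t,o,\ell)$, the contribution of a move to $(x,w,y,s)$ is affine in $q$.

There are $\mathcal O(n^3)$ tuples $(t,o,\ell,\pi,\pi')$, and we implement each with $\mathcal O(D)$ arcs. This is immediate if $q$ has at most two permitted values. Otherwise we use the block technique for sliding windows [16]. Take two new copies of $[0,2D]$. The first has arcs $j\to j+1$ unless $d_t$ divides $j+1$. The second has arcs $j\to j-1$ unless $d_t$ divides $j$. From $(t-1,\pi,b)$, enter the first copy at $b$ with $q=0$, or the second at $b+d_t$ with $q=d_t$. Each step changes $q$ by $+1$ or $-1$, and the reachable levels are exactly $[b,b+d_t]$. Every level $j\le B$ has an arc to $(t,\pi',j)$. This gives $\mathcal O(n^3D)$ arcs.

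Only $\mathcal O(n^2)$ tuples fail to satisfy $o<t<\ell$. The other tuples have $\pi=o$ and $\pi'=\ell$, and they can instead share one intermediate node for each triple $(t,b,q)$. This node has an arc from each $(t-1,o,b)$ with $o<t$, and an arc to each $(t,\ell,b+q)$ with $\ell>t$. These arcs number $\mathcal O(\sum_tnDd_t)=\mathcal O(nD^2)$, or $\mathcal O(n^2D)$ in the unsplit variant.

Each network is acyclic. Its unit flow polytope is the convex hull of its paths and has one inequality per arc, so Proposition 1 gives tightness. Arc costs take constant time after computing prefix sums of $h$, and a shortest path gives an optimal solution. □

## 3. Lower Bounds

We will choose costs whose optimal solutions have a convex hull that is hard to describe. The following lemma shows why this suffices.

**Lemma 3.** *Suppose that a formulation of size $\sigma$ is tight for $a=0$. Fix costs with $a=0$, $h\ge0$ and all $f_t,c_t>0$. Then the convex hull of the optimal vectors $(x,y)$ is an affine image of a polyhedron with at most $\sigma$ inequalities. The same holds for the optimal vectors $y$ if the formulation is tight for $f=a=0$ and the costs have $f=a=0$ and all $c_t>0$.*

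*Proof.* Let $X$ be the convex hull of the feasible vectors $(x,y,s)$, and let $X'$ be the image of the formulation in these variables. They have the same minimum for every nonnegative objective, so $X+\mathbb R_+^{3n}=X'+\mathbb R_+^{3n}$. Adding the orthant enlarges an optimal face only along coordinates of zero cost, and these are coordinates of $s$. Hence the optimal faces of $X$ and $X'$ have the same projection onto $(x,y)$. Restricting the formulation to its optimal face adds only an equation. For the second statement, use $(y,s)$ in place of $(x,y,s)$. □

### 3.1. A Counting Argument

A *sunflower* is a family of sets whose pairwise intersections all equal one set, its *kernel*. The parts outside the kernel are its *petals*. Erdős and Rado [8] prove that any family of more than $m!(k-1)^m$ distinct $m$-element sets contains a sunflower with $k$ members.

**Proposition 4.** *Let $m,A\ge2$ and $N\ge1$, and let $\lambda_1<\dots<\lambda_N$ be integers. Consider $Z=N^2A^m$ points $v(i,k,g)$, indexed by $i,k\in[1,N]$ and $g\in[0,A-1]^m$. Suppose that each of the following is an affine function of the point:*

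*(a) every function of $(i,g_\mu,g_\nu)$ and every function of $(k,g_\mu,g_\nu)$, for all $\mu<\nu$;*

*(b) the function $\mathbf 1[i=i^*]\,\lambda_k$, for every $i^*\in[1,N]$.*

*If their convex hull is an affine image of a polyhedron with $\sigma$ inequalities, then*

$$\sigma+1\ \ge\ N^2\left(\frac{A}{10m^2\ln Z}\right)^m .$$

*Proof.* We may assume $\sigma+1<Z$. As in [17], choose a preimage of each point. For each inequality, form the set of points whose preimages have positive slack, and add the set of all points to this family. By Farkas' lemma, an affine function $\Phi$ that is nonnegative on the points is a nonnegative combination of the slacks and the constant 1. Therefore, if $\Phi(v^*)>0$, one of these $\sigma+1$ sets contains $v^*$ and contains no zero of $\Phi$.

*A random valid inequality.* Fix $v^*=v(i^*,k^*,g^*)$. Identify a vector $g$ with the set $\{(\mu,g_\mu):\mu\in[1,m]\}$. Mark each element of $[1,m]\times[0,A-1]$ outside $g^*$ independently with probability $1/(2m)$. Let $\Gamma(g)$ be the number of marked elements of $g$, and put

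$$\alpha=\mathbf 1[i\ne i^*],\qquad \alpha'=\mathbf 1[k<k^*],\qquad \Psi=(\lambda_{k^*}-\lambda_k)^++\mathbf 1[i=i^*](\lambda_k-\lambda_{k^*}).$$

Thus $\Psi=(\lambda_k-\lambda_{k^*})^+$ if $i=i^*$, and $\Psi=(\lambda_{k^*}-\lambda_k)^+$ otherwise. In particular, $\Psi\ge\alpha\alpha'$. Define

$$\begin{aligned}\Phi&=(1-\alpha-\Gamma)^2+\alpha'(2\Gamma-1)+2\Psi\\&=(1-\alpha-\alpha'-\Gamma)^2+2(\Psi-\alpha\alpha').\end{aligned}$$

The square is modeled on the inequalities of [9], and $\Psi$ on the $(\ell,S)$ inequalities of [4]. The first expression, with (a) and (b), shows that $\Phi$ is affine. The second shows that $\Phi\ge0$ on all points and that $\Phi(v^*)=1$.

Write $(i,k)\preceq(i^*,k^*)$ if either $i=i^*$ and $k\le k^*$, or $i\ne i^*$ and $k\ge k^*$. Any two pairs are related in at least one direction. If $(i,k)\preceq(i^*,k^*)$, then $\Psi=0$, and $\alpha+\alpha'=1$ unless the two pairs are equal. For such a pair,

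$$\Phi(v(i,k,g))=0\quad\text{whenever}\quad \Gamma(g)=\mathbf 1[(i,k)=(i^*,k^*)]. \tag{8}$$

*Counting.* For each $v^*$, one of the $\sigma+1$ sets contains $v^*$ and avoids the zeros of its random function $\Phi$ with probability at least $1/(\sigma+1)>1/Z$. Assign $v^*$ to such a set. Let $\rho=\lceil4m\ln Z\rceil$. We claim that at most $m!(2\rho)^m$ points are assigned to any set $Y$.

The points assigned to $Y$ have distinct vectors $g$, since otherwise, by (8), one of them would always be a zero of the other's function. If the claim fails, $2\rho+1$ of these vectors form a sunflower. They form $\rho(2\rho+1)$ unordered pairs, so some member $v^*$ has $\rho$ other members with $(i,k)\preceq(i^*,k^*)$.

Consider the random marks for this $v^*$. The kernel is unmarked. The petals of the $\rho$ other members are nonempty, pairwise disjoint and disjoint from $g^*$. Each has no mark with probability at least $1/2$, and exactly one mark with probability at least $1/(4m)$. By (8), the probability that $Y$ contains no zero is at most $(1-1/(4m))^\rho\le1/Z$. This contradiction proves the claim.

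It follows that $Z\le(\sigma+1)\,m!\,(2\rho)^m\le(\sigma+1)(10m^2\ln Z)^m$. □

### 3.2. Encoding Consistency in One Equation

Let $m,A\ge2$ and $J=m(m-1)$. We use $J$ *stages*, divided into two halves. Each half has one stage for every pair $\mu<\nu$ in $[1,m]$. An *option* at this stage is a pair of values in $[0,A-1]$, regarded as copies of $g_\mu$ and $g_\nu$. A selection of one option per stage is *consistent* if, for every $\mu$, all $2m-2$ copies of $g_\mu$ agree.

**Lemma 5.** *The options can be given integer weights of absolute value at most $W=(2mA)^{m+2}$, distinct within each stage, so that a selection has total weight zero if and only if it is consistent.*

*Proof.* Let $\beta=2mA$, and call one copy of each $g_\mu$ its master. A copy of $g_\mu$ with value $\xi$ has weight $\xi\beta^{\mu-1}+\xi^2\beta^m$, multiplied by $-(2m-3)$ if it is the master. The weight of an option is the sum over its two copies. Its absolute value is at most $8mA^2\beta^m\le W$.

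We use the following fact. If $\sum_\mu E_\mu\beta^{\mu-1}+E\beta^m=0$ for integers with $|E_\mu|<\beta$, then successive reduction modulo $\beta$ shows that all coefficients vanish. Applied to the difference of two options at one stage, this proves distinctness.

Let $\bar g_\mu$ be the value of the master. The total weight of a selection has the above form with

$$E_\mu=\sum_\xi(\xi-\bar g_\mu),\qquad E=\sum_\mu\Big(\sum_\xi(\xi-\bar g_\mu)^2+2\bar g_\mu E_\mu\Big),$$

where $\xi$ runs over the other copies of $g_\mu$. These coefficients all vanish exactly when the selection is consistent. □

Let $\Omega_l$ denote the set of weights at stage $l$. The next lemma fixes the parameters.

**Lemma 6.** *Fix $\gamma,\varepsilon\in(0,1)$ and let $\delta=\varepsilon^2/400$. For all sufficiently large $n$ and all $D$ with $n\le D\le2^{n^\delta}$, there are integers $m,A,N\ge2$ such that, with*

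$$T=W+Nm^2A^4+1,\qquad M=\left(\frac{A}{10m^2\ln(N^2A^m)}\right)^m,$$

*we have*

$$2m^2A^2N\le n,\qquad 6m^2T\le\min\{\gamma,1-\gamma\}D, \tag{9}$$

$$M\ge D^{1-\varepsilon}+1,\qquad N^2M\ge(n^2D)^{1-\varepsilon}+1. \tag{10}$$

*Proof.* See Appendix A. □

### 3.3. The Main Lower Bound

In the instances below, the timing of production carries an index $i$ through the first half of the stages and an index $k$ through the second. One lot joins the two halves. The fill-rate constraint makes both halves use the same vector $g$.

**Theorem 7.** *Fix $\gamma,\varepsilon\in(0,1)$ and let $\delta=\varepsilon^2/400$. Let $n$ be sufficiently large, and let $D$ be an integer with $n\le D\le2^{n^\delta}$ and $(1-\gamma)D$ an integer. There are positive integer demands with total $D$ for which every formulation of LS-SL-II that is tight for $a=0$ has size at least $(n^2D)^{1-\varepsilon}$. The same holds for the unsplit variant and for the model without (6).*

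*Proof.* Take the parameters of Lemma 6.

*Step 1: demands.* At most $m^2A^4$ integers are differences of two weights from the same stage. We can therefore greedily choose $\lambda_1<\dots<\lambda_N$ in $[0,Nm^2A^4]$ so that no difference of two distinct $\lambda_i$ is such an integer. For each stage $l$, the numbers $\lambda_i+\omega$ with $\omega\in\Omega_l$ are then distinct. By (9), we can choose integers $T_1,\dots,T_J\ge T$ with sum $B$.

The *position* of period $t$ is $d_1+\dots+d_{t-1}$. Choosing demands amounts to choosing $n$ distinct positions in $[0,D-1]$, one of which is 0.

A *gate* with offset $\tau$ consists of $N$ periods, called *posts* $1,\dots,N$, at positions $\tau+\lambda_1,\dots,\tau+\lambda_N$. Each half consists of $J/2+1$ gates, with one stage between each two consecutive gates. Its first gate is an *entry gate* and its last is an *exit gate*. We place them as follows.

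- The first entry gate has offset 1.
- If stage $l$ follows a gate with offset $\tau$, it has a period labeled $(i,\omega)$ at position $\tau+\lambda_i+T_l+\omega$, for each $i\in[1,N]$ and $\omega\in\Omega_l$. The next gate has offset $\tau+T_l+T$.
- The offset of the second entry gate exceeds that of the first exit gate by $T$.

By the definition of $T$, the gates do not overlap, and every stage lies strictly between its two gates. All positions are less than $B+(J+2)T\le D$. Including period 1, we have used $1+(J+2)N+JNA^2\le2m^2A^2N\le n$ positions. Add arbitrary unused positions until there are $n$.

*Step 2: costs.* Define nondecreasing sequences $F$ and $V$ with $F_1=0$ and $V_1=N+1$. The increments $F_t-F_{t-1}$ and $V_t-V_{t-1}$ are zero unless $t$ is a post. At a post both are 1, with two exceptions. The increment of $F$ is 0 at posts $2,\dots,N-1$ of an entry gate, and the increment of $V$ is $N$ at every post of an exit gate.

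The *candidates* are period 1, the labeled periods of the stages, and the posts of the exit gates. Each candidate $p$ has a number $e_p$ given in the table below, and $e_p=0$ for all other periods. Put

$$S(p,t)=\begin{cases}e_p-(F_t-F_p),&p\le t,\\ e_p-\tfrac14-(V_p-V_t),&p>t.\end{cases}$$

Counting increments gives the following signs. For a candidate $p$, we have $S(p,t)<0$ at every period $t$ not listed.

| Candidate $p$ | $e_p$ | Periods with $S(p,t)>0$ | Periods with $S(p,t)=0$ |
|---|---|---|---|
| Period 1 | $1$ | period 1 | from post 1 to just before post $N$ of the first entry gate |
| Stage period $(i,\omega)$ | $N-i+\frac12$ | from post $i$ of the preceding gate to just before post $N+1-i$ of the next gate | none |
| Post $i$ of the first exit gate | $N+1-i$ | from $p$ to just before the second entry gate | from post 1 to just before post $N$ of the second entry gate |
| Post $i$ of the second exit gate | $N+1-i$ | $[p,n]$ | none |

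Set $a=0$, $h_n=0$, and

$$c_p=V_p-e_p,\qquad h_t=(F_{t+1}-F_t)+(V_{t+1}-V_t)\quad(t<n).$$

Let $f_p=\sum_td_tS(p,t)^+$ for candidates and $f_p=1$ for all other periods. Then $f$ and $c$ are positive, and $h\ge0$.

*Step 3: optimal solutions.* If every late unit is charged an extra $1/4$, a unit supplied from $p$ to $t$ costs exactly $V_t-S(p,t)$. Hence, for every solution of (2)–(5), the objective (1) equals

$$\Big(\sum_td_tV_t-\frac B4\Big)+\frac14\Big(B-\sum_tq_t\Big)+\sum_p\Big(f_px_p-\sum_td_tz_{pt}S(p,t)\Big). \tag{11}$$

Since $x$ is binary, $z_{pt}\le x_p$. Every term after the first is therefore nonnegative. These terms all vanish exactly when

1. $\sum_tq_t=B$;
2. only candidates are set up; and
3. each candidate that is set up supplies all the demand of the periods with $S(p,t)>0$, and none of the demand of the periods with $S(p,t)<0$.

Divide the candidates into groups: period 1, each stage, and each exit gate. The *anchor* of a group is, respectively, period 1, post $N$ of the preceding gate, or its own post $N$. By the table, $S$ is positive at an anchor for all members of its group and negative there for all other candidates. Conditions 2 and 3 thus force exactly one setup in each group.

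A period between two consecutive anchors can be supplied only by the two corresponding setups. The later setup supplies an interval that begins at some post $i'$ of a gate. If the earlier setup is a stage period $(i,\omega)$, the two intervals can neither overlap nor leave a gap, so $i'=N+1-i$. Otherwise the gate is an entry gate, $i'$ is arbitrary, and the earlier setup supplies all periods from itself to just before post $i'$.

The plans satisfying conditions 2 and 3 are therefore given by one post of each entry gate and one weight $\omega_l\in\Omega_l$ for each stage. They consist of regeneration intervals. In particular, they are unsplit, and they satisfy (6) when $w$ and $u$ indicate positive stock and backlog.

The quantity delivered late by the lot of stage $l$ is the difference between its position and that of its first post, namely $T_l+\omega_l$. No other lot delivers late. Condition 1 thus says that $\sum_l\omega_l=0$, which by Lemma 5 means that the selection is consistent. Such plans exist, so they are exactly the optimal ones in all three models.

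*Step 4: the bound.* Index the optimal vectors $(x,y)$ by $(i,k,g)$. Here $i$ is the post set up in the first exit gate, $k$ is the post at which a new interval starts in the second entry gate, and $g$ is the vector of common values.

The post used at each gate of the first half is $i$ or $N+1-i$, alternately. Hence the setup variables of the labeled periods of the first-half stage $(\mu,\nu)$ are the indicators of the values of $(i,g_\mu,g_\nu)$. The same holds in the second half with $k$. This gives hypothesis (a) of Proposition 4.

If $p$ is post $i^*$ of the first exit gate, then

$$x_p=\mathbf 1[i=i^*],\qquad y_p=\mathbf 1[i=i^*]\,(T+\lambda_k-\lambda_{i^*}),$$

which gives (b). Lemma 3, Proposition 4 and (10) complete the proof. □

### 3.4. A Special Case: No Fixed Costs

We now let $f=a=0$. Constraint (6) takes over the role of the setups, as in Example 1.

**Proposition 8.** *Let $\Omega_1,\dots,\Omega_J$ be any nonempty sets of integers of absolute value at most $W$, where $W$ is a positive integer. Suppose that $n>2\sum_l|\Omega_l|$ and $\min\{B,D-B\}\ge3JW+n$. One can construct in polynomial time an instance of LS-SL-II with these $n,D,B$, with $f=a=0$ and $c>0$, and a number $C$, such that:*

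*(a) every feasible solution costs at least $C$;*

*(b) the vectors $y$ of the solutions of cost $C$ correspond bijectively to the selections $\omega_l\in\Omega_l$ with $\sum_l\omega_l=0$;*

*(c) on these solutions, each indicator $\mathbf 1[\omega_l=\omega]$ is an affine function of $y$.*

*Proof.* Choose integers $T_l\ge3W$ with sum $B$. We create one block of periods for each $l$. Let $L_1<\dots<L_K$ be the numbers $T_l+\omega$ for $\omega\in\Omega_l$, and let $L_0=0$. Note that $L_K\le2L_1$. The block has periods $t_1,p_1,\dots,t_K,p_K$, in this order, with demand $L_j-L_{j-1}$ in $t_j$ and demand 1 in $p_j$.

The blocks have total demand at most $B+JW+\sum_l|\Omega_l|$. We can therefore append final periods with positive integer demands to reach $n$ periods and total demand $D$.

In block $l$, the unit production cost in $p_j$ is $\bar c_j$, where

$$\bar c_1=3l,\qquad \bar c_{j+1}=\bar c_j-\frac{L_{j+1}-L_j}{L_{j+1}}. \tag{12}$$

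These costs decrease strictly and lie in $(3l-1,3l]$. Production costs $3J+4$ in every $t_j$, and $3J+3$ in the final periods. Holding costs $3J+4$ at the end of each block and of each final period, and zero elsewhere.

Charge every late unit an extra 1. A unit demanded in a final period then has its own period as its unique cheapest source. A unit demanded in block $l$ costs more than $3l+1$ unless it comes from one of the periods $p_j$ of that block.

Take a feasible solution and a block. Let $k$ be the first index with $r_{p_k}=0$, or $k=K$ if there is none. Including the extra charge, we have the following bounds.

- The unit of $p_j$ costs at least $\bar c_j$, with equality only if it comes from $p_j$.
- A unit of $t_j$ with $j>k$ costs at least $\bar c_{j-1}$, with equality only if it comes from $p_{j-1}$.
- A unit of $t_j$ with $j\le k$ costs at least $\bar c_k+1$, with equality only if it comes from $p_k$.

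The first two bounds hold because earlier sources are more expensive and late units cost more than $3l$. For the third, the unit cannot come from $p_i$ with $i<j$, because $r_{p_{j-1}}>0$ and (6) give $s_{p_{j-1}}=0$. It cannot come from $p_i$ with $i>k$, by the choice of $k$.

The cost of the block's demand is therefore at least

$$\sum_j\bar c_j+L_k(\bar c_k+1)+\sum_{j>k}(L_j-L_{j-1})\bar c_{j-1}.$$

Increasing $k$ by one changes this expression by $L_{k+1}(\bar c_{k+1}-\bar c_k)+L_{k+1}-L_k$, which is zero by (12). For each $k$, the assignment given by the equality cases satisfies (6) and delivers $L_k$ units late.

Let $C$ be the sum of these bounds over all blocks and final periods, minus $B$. The extra charges total at most $B$, which proves (a). A solution costs $C$ exactly when every block uses one of its $K$ assignments, the final periods supply themselves, and exactly $B$ units are late. The last condition says that $\sum_l\omega_l=0$.

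Finally, assignment $k$ has $y_{p_j}-1=0$ for $j<k$ and $y_{p_k}-1>0$. The $K$ vectors $(y_{p_j}-1)_j$ thus form a nonsingular triangular matrix. This proves (b) and (c). □

**Theorem 9.** *Under the hypotheses of Theorem 7, suppose also that $D\ge n^2$. There are positive integer demands with total $D$ for which every formulation of LS-SL-II that is tight for $f=a=0$ has size at least $D^{1-\varepsilon}$.*

*Proof.* Take the parameters of Lemma 6 and the weights of Lemma 5. For large $n$, the hypotheses of Proposition 8 follow from (9) and $D\ge n^2$. The optimal vectors $y$ are indexed by $g\in[0,A-1]^m$, and every function of $(g_\mu,g_\nu)$ is affine on them. Apply Lemma 3 and Proposition 4, the latter with $N=1$. The resulting bound on $\sigma+1$ is at least $M$, and (10) finishes the proof. □

Proposition 8 also lets us transfer two known results. Abboud et al. [1] show that, under the Strong Exponential Time Hypothesis (SETH), subset sum with $k$ items and target $b_0$ cannot be solved in time $k^{\mathcal O(1)}b_0^{1-\varepsilon}$ for any $\varepsilon>0$. Göös, Jain and Watson [11] give an infinite family of bounded-degree graphs on $k$ nodes whose independent set polytopes have extension complexity $2^{\Omega(k/\log k)}$.

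**Corollary 10.** *Fix a rational $\gamma\in(0,1)$, and consider LS-SL-II with $f=a=0$.*

*(a) The problem is NP-hard. Under SETH, it cannot be solved in time $D^{1-\varepsilon}$ times a polynomial in the input length, for any $\varepsilon>0$.*

*(b) For infinitely many $n$, there are demands for which every formulation that is tight for $f=a=0$ has size $2^{\Omega(n/\log n)}$.*

*Proof.* Given positive integers $b_1,\dots,b_k\le b_0$, apply Proposition 8 to the sets $\{0,b_1\},\dots,\{0,b_k\},\{-b_0\}$. We can take $n=\mathcal O(k)$ and $D=\mathcal O(kb_0)$ with $B$ an integer. The optimal value is $C$ exactly when some subset sums to $b_0$. This proves (a).

For (b), take a graph from [11], delete its isolated nodes, and number its edges $1,2,\dots$. Create an item $4^e$ for each edge $e$ and an item $\sum_{e\ni v}4^e$ for each node $v$. Let the target be $\sum_e4^e$. There are $\mathcal O(k)$ items and no carries in base 4, so the sets of node items that occur in solutions are exactly the independent sets. By Proposition 8(c), the convex hull of the optimal vectors $y$ maps affinely onto the independent set polytope. Now apply Lemma 3. □

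The exponent in (b) is optimal up to the logarithm, since a disjunction over all setup vectors [3] gives a tight formulation of size $2^{\mathcal O(n)}$.

## 4. Conclusions

The shortest path approach of Gade and Küçükyavuz extends from ready rates to fill rates at the price of a factor proportional to total demand. Theorems 7 and 9 show that every tight linear formulation must pay essentially this price in the worst case, even without fixed costs.

For a fixed fill rate and $n\le D\le2^{n^{o(1)}}$, Theorems 2 and 7 show that the worst-case size is $(n^2D)^{1\pm o(1)}$ in three cases: for the unsplit variant, for $D=n^{1+o(1)}$, and for $D=n^{\omega(1)}$. For LS-SL-II itself with intermediate values of $D$, our bounds differ by a factor of up to $n^{1+o(1)}$, and we have not determined the exponent of $n$. The extra factor in the upper bound comes from periods supplied partly from stock and partly late, which is the departure from regeneration intervals observed in [10].

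Our lower bounds concern exact formulations and specially chosen demands. They leave open how small a formulation can be if a fixed relative gap is acceptable.

## References

[1] A. Abboud, K. Bringmann, D. Hermelin, and D. Shabtay. SETH-based lower bounds for Subset Sum and Bicriteria Path. *ACM Transactions on Algorithms*, 18(1), 2022.

[2] D. Avis and H.R. Tiwary. On the extension complexity of combinatorial polytopes. *Mathematical Programming*, 153, 2015.

[3] E. Balas. Disjunctive programming: properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89, 1998.

[4] I. Bárány, T.J. Van Roy, and L.A. Wolsey. Uncapacitated lot-sizing: the convex hull of solutions. *Mathematical Programming Study*, 22, 1984.

[5] F.A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proceedings of the National Academy of Sciences*, 32, 1946.

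[6] S.S. Dey and P. Shah. Lower bound on size of branch-and-bound trees for solving lot-sizing problem. arXiv:2112.03965, 2021.

[7] G.D. Eppen and R.K. Martin. Solving multi-item capacitated lot-sizing problems using variable redefinition. *Operations Research*, 35(6), 1987.

[8] P. Erdős and R. Rado. Intersection theorems for systems of sets. *Journal of the London Mathematical Society*, 35, 1960.

[9] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, and R. de Wolf. Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM*, 62(2), 2015.

[10] D. Gade and S. Küçükyavuz. Formulations for dynamic lot sizing with service levels. *Naval Research Logistics*, 60(2), 2013.

[11] M. Göös, R. Jain, and T. Watson. Extension complexity of independent set polytopes. *SIAM Journal on Computing*, 47(1), 2018.

[12] M. Gruson, J.-F. Cordeau, and R. Jans. The impact of service level constraints in deterministic lot sizing with backlogging. *Omega*, 79, 2018.

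[13] P.K. Kothari, R. Meka, and P. Raghavendra. Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. In *Proceedings of STOC*, 2017.

[14] S. Pokutta and M. Van Vyve. A note on the extension complexity of the knapsack polytope. *Operations Research Letters*, 41(4), 2013.

[15] M.J. Retel Helmrich, R. Jans, W. van den Heuvel, and A.P.M. Wagelmans. The economic lot-sizing problem with an emission capacity constraint. *European Journal of Operational Research*, 241(1), 2015.

[16] M. van Herk. A fast algorithm for local minimum and maximum filters on rectangular and octagonal kernels. *Pattern Recognition Letters*, 13(7), 1992.

[17] M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43(3), 1991.

## Appendix A. Proof of Lemma 6

Let $\theta=\varepsilon/20$, so that $\delta=\theta^2$. Put

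$$A=\lceil n^\theta\rceil,\qquad N=\lfloor n^{1-6\theta}\rfloor,\qquad R=n^{\theta+2\delta},\qquad m=\lfloor\log_RD\rfloor-3.$$

All estimates below hold for $n$ sufficiently large in terms of $\gamma$ and $\varepsilon$. Since $n\le D\le2^{n^\delta}$, we have $2\le m\le n^\delta$. Hence $2mA\le R$ and $W\le R^{m+2}\le D/R$. It follows that

$$m^2W\le Dn^{-\theta},\qquad Nm^4A^4\le16n^{1-\theta},\qquad m^2\le n^{1-\theta}.$$

Thus $m^2T\le18Dn^{-\theta}$. Also $2m^2A^2N\le8n^{1-4\theta+2\delta}\le n$. This proves (9).

Next, $\ln(N^2A^m)\le(m+2)\ln n$, so $10m^2\ln(N^2A^m)\le n^{4\delta}$. Moreover, $R^m\ge D/R^4\ge Dn^{-5\theta}\ge D^{1-5\theta}$. Therefore

$$M\ \ge\ n^{(\theta-4\delta)m}=(R^m)^{\frac{1-4\theta}{1+2\theta}}\ \ge\ D^{(1-5\theta)(1-6\theta)}\ \ge\ D^{1-11\theta}.$$

Finally, $N^2\ge n^{2-12\theta}/4$, so $N^2M\ge(n^2D)^{1-11\theta}/4$. Since $11\theta<\varepsilon$, both inequalities in (10) follow. □
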